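# A Short Proof for Maximum Margin Separation in Finite Closure Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite closure system with a monotone linkage function, every separation of two sets by disjoint closed sets has a margin. Seiffarth, Horváth, and Wrobel showed that a greedy algorithm maximizes this margin. We give a short direct proof of their theorem, for the same algorithm and under the same assumptions. A margin of at least $t$ just means that the two closed sets contain two prescribed neighborhoods. A single loop invariant shows that the algorithm captures these neighborhoods whenever any separation does. We also derive the accompanying results on half-spaces and on the number of oracle calls.

**Keywords:** closure systems · maximum margin separations · greedy algorithms · bottleneck problems

## 1 Introduction

Binary classification in graphs, lattices, and finite point sets can be modeled as the separation of two sets in a *finite closure system*. Seiffarth, Horváth, and Wrobel [4] gave a greedy algorithm that extends two sets with disjoint closures to a maximal pair of disjoint closed sets. To choose well among such pairs, they introduced in [3] a notion of *margin*, inspired by support vector machines and measured by a *monotone linkage function*. Their main result [3, Thm. 6] states that the greedy extension attains the maximum margin if it treats the elements in order of proximity and prefers the nearer side.

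The proof in [3], the only one known to us, is by contradiction.¹ It assumes a better separation, picks an element attaining the margin of the output, and determines on which side of the better separation this element lies. It then examines the elements treated earlier, using a second argument by contradiction. Finally, it excludes two ways in which the algorithm could have missed the chosen element.

In this note we replace that analysis by one invariant. We follow the algorithm only while it treats elements whose linkage is below the margin of a given competing separation. During this phase it stays inside the competitor, so its preferred move always succeeds. The rest of the run cannot decrease the margin. Thus no extremal element is needed, and the proof of optimality never examines a failed extension.

The idea of comparing the early greedy choices with a competitor is already present in [3]. Describing a max-min objective by threshold sets is classical in bottleneck optimization (see Edmonds and Fulkerson [1]). Our contribution is the short proof obtained by combining the two. It does not rely on any result of these papers.

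Section 2 fixes the notation, and Section 3 expresses margins by neighborhoods. Section 4 contains the algorithm and the proof. We close in Section 5 with some remarks.

¹ Separation in closure systems is also the subject of the dissertation [2]. Our comparison is with the text of [3] only.

## 2 Preliminaries

We work in the setting of [3].

**Closure Systems.** Let $E$ be a finite set. A *closure operator* is a map $\rho:2^E\to 2^E$ such that $X\subseteq\rho(X)=\rho(\rho(X))$ and $\rho(X)\subseteq\rho(Y)$ for all $X\subseteq Y\subseteq E$. Its fixed points are the *closed* sets, and they form the *closure system* $(E,\mathcal C_\rho)$. In particular, a closed set containing $X$ also contains $\rho(X)$.

A *separation* of $A,B\subseteq E$ is a pair $(P,Q)$ of disjoint closed sets with $A\subseteq P$ and $B\subseteq Q$. A pair $(P',Q')$ *extends* $(P,Q)$ if $P\subseteq P'$ and $Q\subseteq Q'$. A separation is *maximal* if no other separation extends it, and it is a *half-space separation* if its two sets cover $E$. The closure system is *Kakutani* if any two disjoint closed sets have a half-space separation.

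**Monotone Linkage Functions.** A map $l:2^E\times E\to\mathbb R$ is a *monotone linkage function* if $l(X,e)\ge l(Y,e)$ whenever $X\subseteq Y$. The triple $(E,\mathcal C_\rho,l)$ is then called a *monotone linkage closure system* (MLCS). Both $\rho$ and $l$ are accessed through oracles.

## 3 Margins and Neighborhoods in MLCSs

Fix an MLCS and non-empty sets $A,B\subseteq E$. From now on, all separations are separations of $A$ and $B$. For $e\in E$, write
$$a(e)=l(\rho(A),e),\qquad b(e)=l(\rho(B),e).$$
The *margin* of a separation $(P,Q)$, as defined in [3, Eq. (9)], is
$$\mu(P,Q)=\min\Big\{\min_{e\in E\setminus P}a(e),\ \min_{e\in E\setminus Q}b(e)\Big\}.$$
For $t\in\mathbb R$, define the *neighborhoods*
$$A_t=\{e\in E: a(e)<t\},\qquad B_t=\{e\in E: b(e)<t\}.$$
The inequality $\mu(P,Q)\ge t$ says that no element outside $P$ has $a(e)<t$ and no element outside $Q$ has $b(e)<t$. That is,
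$$\mu(P,Q)\ge t\iff A_t\subseteq P\ \text{ and }\ B_t\subseteq Q. \tag{1}$$

## 4 The Algorithm and Its Correctness

Two problems are considered in [3].

**Maximum Margin Closed Set Separation (MMCSS).** Return a separation of largest margin, or "No" if $\rho(A)\cap\rho(B)\neq\emptyset$.

**Maximum Margin Half-Space Separation (MMHSS).** Return a half-space separation of largest margin among all half-space separations, or "No" if there is none.

The algorithm maintains a pair $(C_A,C_B)$. We say that $f$ *fits* $C_A$ if $\rho(C_A\cup\{f\})\cap C_B=\emptyset$, and that $f$ *fits* $C_B$ if $\rho(C_B\cup\{f\})\cap C_A=\emptyset$. With these abbreviations, Algorithm 1 of [3] reads as follows. Ties in Line 4 are broken arbitrarily.

**Algorithm 1** (Seiffarth, Horváth, and Wrobel)

```
 1  C_A ← ρ(A);  C_B ← ρ(B)
 2  if C_A ∩ C_B ≠ ∅ then return "No"
 3  F ← E \ (C_A ∪ C_B)
 4  evaluate a and b on F; sort F by non-decreasing min{a(f), b(f)}
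 5  while F ≠ ∅ do
 6      f ← the first element of F
 7      if (a(f) ≤ b(f) or f does not fit C_B) and f fits C_A then
 8          C_A ← ρ(C_A ∪ {f})
 9      else if f fits C_B then
10          C_B ← ρ(C_B ∪ {f})
11      F ← F \ (C_A ∪ C_B ∪ {f})
12  return (C_A, C_B)
```

The selected element $f$ is *discarded* if neither Line 8 nor Line 10 is executed. Every element outside $F$ belongs to $C_A\cup C_B$ or has been discarded.

**Theorem 1** ([3, Thm. 6])**.** *For every MLCS and all non-empty $A,B\subseteq E$, the output of Algorithm 1 is a solution of the MMCSS problem.*

*Proof.* The answer is "No" exactly when $\rho(A)\cap\rho(B)\ne\emptyset$. Otherwise, $(C_A,C_B)$ is a separation throughout the run, its two sets only grow, and $F$ shrinks in every iteration. So the algorithm returns a separation.

Let $(P,Q)$ be any separation and $t$ its margin. By (1), $A_t\subseteq P$ and $B_t\subseteq Q$. Since $F$ is sorted, the iterations with $f\in A_t\cup B_t$, if any, come first. We claim that they discard nothing and preserve the inclusions
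$$C_A\subseteq P,\qquad C_B\subseteq Q, \tag{2}$$
which hold after Line 1.

- If $a(f)\le b(f)$, then $f\in A_t\subseteq P$. Hence $\rho(C_A\cup\{f\})$ lies in $P$ and misses $C_B\subseteq Q$. So Line 8 is executed, and (2) is preserved.
- If $b(f)<a(f)$, then $f\in B_t\subseteq Q$. Hence $\rho(C_B\cup\{f\})$ lies in $Q$ and misses $C_A\subseteq P$. So the test in Line 7 fails, Line 10 is executed, and (2) is preserved.

After these iterations we therefore have $A_t\cup B_t\subseteq C_A\cup C_B$. As $A_t\subseteq P$ misses $C_B\subseteq Q$, it follows that $A_t\subseteq C_A$, and likewise $B_t\subseteq C_B$. These two inclusions persist to the end of the run, so the output has margin at least $t$ by (1). ∎

For completeness, we add the other guarantees given in [3]. Their proofs are essentially those of [3,4].

**Corollary 2** (cf. [3, Cor. 7])**.** *Any separation returned by Algorithm 1 is maximal. If the closure system is Kakutani, the algorithm solves the MMHSS problem.*

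*Proof.* Let $(P,Q)$ be a separation extending the output. Then (2) holds throughout the run, so every element of $P$ always fits $C_A$ and every element of $Q$ always fits $C_B$. An element is discarded only if it fits neither set. Hence $P\cup Q\subseteq C_A\cup C_B$ at the end. Together with (2) and $P\cap Q=\emptyset$, this gives $(P,Q)=(C_A,C_B)$.

In a Kakutani system, some half-space separation extends the output and thus equals it. Its margin is largest by Theorem 1. If the answer is "No", there is no separation at all. ∎

**Theorem 3** ([3, Thm. 8])**.** *Let $n=|E\setminus(\rho(A)\cup\rho(B))|$. Algorithm 1 queries $l$ at most $2n$ times and $\rho$ at most $2n+2$ times.*

*Proof.* Only Line 4 queries $l$, twice for each element of $F$. Line 1 computes two closures. Each of the at most $n$ iterations needs only the two closures $\rho(C_A\cup\{f\})$ and $\rho(C_B\cup\{f\})$. ∎

## 5 Concluding Remarks

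We have derived the optimality of Algorithm 1 from the reformulation (1) and the invariant (2). The functions $a$ and $b$ were arbitrary throughout. In particular, we did not assume that linkages are distinct or non-negative, or that $l(X,e)=0$ for $e\in X$.

The invariant also supplies a step that is not fully argued in [3]. In our notation, the bound $\mu(P,Q)\le\min\{a(g),b(g)\}$ is inferred there for an early element $g\in C_A\setminus P$. By itself, $g\notin P$ yields only $\mu(P,Q)\le a(g)$. One must still rule out that $g$ entered $C_A$ although it is nearer to $B$. For $g\in A_t\cup B_t$ this follows from our proof, since such a $g$ lies in $B_t\subseteq C_B$.

Finally, (1) bears on the question of sublinear complexity raised in [3]. By (1), a separation of margin at least $t$ exists if and only if
$$\rho(A\cup A_t)\cap\rho(B\cup B_t)=\emptyset,$$
and in that case these two closures form one. Every margin is among the at most $2|E|$ values of $a$ and $b$. The usual binary search over thresholds therefore solves the MMCSS problem with $O(\log|E|)$ calls of $\rho$, though still with linearly many evaluations of $l$. The separation found in this way need not be maximal. Computing a maximal one requires linearly many calls of $\rho$ in the worst case [4].
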